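\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Adjoints, strong regularity and the complexity of Newton's method for solving variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with generalized equations $f(x)+F(x)\ni0$ in which $f$ is continuously differentiable and $F$ is the subdifferential of a closed convex function, for instance the normal cone to an arbitrary closed convex set. In $\mathbb R^n$ we prove that Robinson's strong regularity and its modulus do not change when the Jacobian is transposed. We deduce that strong regularity is equivalent to a Polyak--\L ojasiewicz inequality for the D-gap function, uniform in the right-hand side. Newton's method can therefore be carried out using only resolvents of $F$ and products with the Jacobian and its transpose. If the Jacobian is Lipschitz continuous and has norm at most $L$, then near a strongly regular solution with modulus $\lambda$ the residuals converge quadratically, and $O((1+\lambda L)^2\log(1/\varepsilon))$ such operations reduce them by a factor $\varepsilon$, whatever the dimension. A global bound holds if the solution mapping is single-valued and globally Lipschitz. No monotonicity of $f$ is assumed. The results extend to Hilbert spaces when the derivative is a compact perturbation of a monotone or self-adjoint operator. They fail for general maximal monotone $F$.
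\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the generalized equation
\begin{equation}\label{eq:ge}
f(x)+F(x)\ni0,\qquad F=\partial g,
\end{equation}
where $X$ is a real Hilbert space, $\Omega\subseteq X$ is open, $f:\Omega\to X$ is continuously differentiable and $g:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. When $g$ is the indicator function of a closed convex set $C$, then $F=N_C$, the resolvents $(I+sF)^{-1}$ equal the projection onto $C$, and \eqref{eq:ge} is a variational inequality. Conic complementarity problems, Karush--Kuhn--Tucker systems and Nash equilibrium problems have this form; see \cite{DR09,FP}.

The Newton method of Josephy \cite{Jos} passes from $x_k$ to a solution $x_{k+1}$ of
\begin{equation}\label{eq:newton}
f(x_k)+f'(x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni0.
\end{equation}
Its standard hypothesis is Robinson's \emph{strong regularity} \cite{Rob80}: the linearized inclusion has a locally unique solution, which depends on the right-hand side with some Lipschitz constant $\lambda$. For the local theory see \cite{Bon,DR09,DR13}. Ferreira and Silva \cite{FS}, whose work is our starting point, analyze \eqref{eq:newton} under strong regularity and a majorant condition on $f'$. They close by proposing an inexact version that would support computational implementations.

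These convergence theorems take it for granted that \eqref{eq:newton} can be solved, exactly or approximately. Yet \eqref{eq:newton} is itself a nonmonotone variational inequality over the same set. Thus a basic question remains: \emph{does strong regularity suffice for computing the solution, at a cost governed by $\lambda$?}

The answers known to us need more structure. For $F\equiv0$, Polyak \cite{Pol} showed that the gradient method for $\|f\|^2$ converges linearly; for recent work on uniformly nondegenerate gradient systems see \cite{SZZ}. Splitting methods require some form of monotonicity. If $(f+F)^{-1}$ is $\lambda$-Lipschitz, then $f+F$ is cohypomonotone with constant $\lambda$, and the results of \cite{AKW} cover the range $\lambda L<1$, where $L$ is the Lipschitz constant of $f$. Semismooth Newton methods \cite{FP,GO} rest on differentiability properties that the projection onto a general convex set lacks. Finally, one may minimize the D-gap function of Peng \cite{Peng} and Yamashita, Taji and Fukushima \cite{YTF}, as is done in combination with \eqref{eq:newton} in \cite{PF}. Its stationary points are solutions if $f'$ is positive definite \cite{YTF}, or if $C$ is a box and $f'$ is a $P$-matrix \cite{KF}. Further sufficient conditions and error bounds are in \cite[Chapter~10]{FP} and \cite{LN}.

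We show that in $\mathbb R^n$ the answer is affirmative for every $g$, with bounds that depend neither on $g$ nor on $n$. The same holds in Hilbert space if $f'(x)$ is a compact perturbation of a monotone or self-adjoint operator. The reason is a duality theorem (Theorem~\ref{th:dual}):
\begin{center}
\emph{$A+F$ is strongly regular if and only if $A^*+F$ is, and the moduli are the same.}
\end{center}
Here $A=f'(\bar x)$, and both mappings are considered at the same point of the graph of $F$. For polyhedral $C$ the equivalence can be read off Robinson's determinant criterion \cite{Rob92}; see also \cite{DR96}. For general convex sets it is, to our knowledge, new. It implies that strong regularity is \emph{equivalent} to a uniform Polyak--\L ojasiewicz inequality for the D-gap function. This leads to an explicit inexact Newton method (Theorem~\ref{th:newton}). For example, let $X=\mathbb R^n$, let $(f+F)^{-1}$ be single-valued and $\lambda$-Lipschitz, and let $f'$ be $M$-Lipschitz with $\|f'\|\le L$, where $\lambda L\ge1$. Then any initial residual $\eta_0$ is reduced to $\varepsilon<\eta_0$ with
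\begin{equation}\label{eq:headline}
O\Big(\lambda^2L^2\big[1+\lambda^2M\eta_0+\ln(\eta_0/\varepsilon)\big]\Big)
\end{equation}
resolvent evaluations and products with $f'$ or $f'^*$.

The proof of the duality theorem has three steps. First, the known formula for the gradient of the D-gap function of $A+F$ can be read as a difference of two values of $A^*+F$. Regularity of $A^*+F$ thus gives a gradient inequality. Second, the gradient flow then retracts onto the solution set, so two nearby solutions are joined by a continuum of solutions. This retraction argument is due to \L ojasiewicz \cite{Loj}, and Facchinei \cite{Fac} used merit functions to prove connectedness of solution sets of complementarity problems. Third, the area formula excludes such continua for a dense set of right-hand sides. An infinitesimal symmetry of subdifferential mappings, in a related spirit, was found by Rockafellar and Zagrodny \cite{RZ}.

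Section~\ref{sec:prelim} fixes notation and collects properties of the D-gap function. The main theorems are stated in Section~\ref{sec:main}; the linear inclusion is analyzed in Section~\ref{sec:linear} and the proofs are completed in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:cases} contains particular cases and counterexamples to possible extensions, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $X\neq\{0\}$, and $F=\partial g$ unless stated otherwise. We write $B(x,\delta)$ and $B[x,\delta]$ for open and closed balls, $\mathscr L(X)$ for the bounded linear operators on $X$, and $A^*$ for the adjoint of $A$. An operator $A$ is \emph{monotone} if $\langle Ax,x\rangle\ge0$ for all $x$, and \emph{coercive} if $A-cI$ is monotone for some $c>0$. All constants hidden in $O(\cdot)$ are absolute.

The following facts are in \cite{BC}. The graph of $F$ is closed and monotone, so for $s>0$
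\begin{equation}\label{eq:mono}
\|u-u'\|^2+s^2\|v-v'\|^2\le\|(u-u')+s(v-v')\|^2,\qquad (u,v),(u',v')\in\gph F.
\end{equation}
The \emph{resolvent} $J_s:=(I+sF)^{-1}$ is defined on $X$, single-valued and nonexpansive. The minimum in
\[
g_s(z):=\min_u\big\{g(u)+\|u-z\|^2/(2s)\big\}
\]
is attained at $J_s(z)$, and $g_s$ is Fr\'echet differentiable with $\nabla g_s(z)=(z-J_s(z))/s$.

On $X\times X$ we use the norm $\|(u,v)\|:=\max\{\|u\|,\|v\|\}$. For $p\in\gph F$ and $0<R\le\infty$ let
\[
G(p,R):=\{p'\in\gph F:\ \|p'-p\|<R\}.
\]
For a function $h$ with values in $X$ we put $T_h(u,v):=h(u)+v$.

\begin{definition}[Robinson \cite{Rob80}]\label{def:sr}
Let $H:X\rightrightarrows X$ and $0\in f(\bar x)+H(\bar x)$. We call $f+H$ strongly regular at $\bar x$ for $0$ with modulus $\lambda>0$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $0$ such that, for each $y\in V$, the inclusion
\[
y\in f(\bar x)+f'(\bar x)(x-\bar x)+H(x)
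\]
has exactly one solution $x\in U$, and this solution is a $\lambda$-Lipschitz function of $y\in V$.
\end{definition}

\begin{definition}\label{def:inj}
The mapping $h+F$ is $\lambda$-injective on a set $W\subseteq\gph F$ if
\[
\|u-u'\|\le\lambda\|T_h(p)-T_h(p')\|\qquad\text{for all } p=(u,v),\ p'=(u',v')\in W.
\]
\end{definition}

If in addition $h$ is $1$-Lipschitz, the triangle inequality gives
\begin{equation}\label{eq:pair}
\|p-p'\|\le(1+\lambda)\|T_h(p)-T_h(p')\|,\qquad p,p'\in W.
\end{equation}
It also gives the following form of the Banach perturbation lemma.

\begin{lemma}\label{le:pert}
Let $h+F$ be $\lambda$-injective on $W$, and let $\tilde h-h$ be $\delta$-Lipschitz on the set of first components of $W$, where $\lambda\delta<1$. Then $\tilde h+F$ is $\lambda/(1-\lambda\delta)$-injective on $W$.
\end{lemma}

\begin{definition}\label{def:adm}
An operator $A\in\mathscr L(X)$ is admissible if it is the sum of a compact operator and an operator which is monotone or self-adjoint.
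\end{definition}

\emph{In finite dimensions every operator is admissible.} So is every operator satisfying a G\aa rding inequality, that is, every compact perturbation of a coercive one. Adjoints and positive multiples of admissible operators are admissible.

\begin{lemma}\label{le:area}
If $\Phi$ is a Lipschitz map from a subset of $\mathbb R^m$ into $\mathbb R^m$, then $\Phi^{-1}(y)$ is at most countable for almost every $y\in\mathbb R^m$.
\end{lemma}
\begin{proof}
Extend $\Phi$ to a Lipschitz map on $\mathbb R^m$. For each ball $Q$ the area formula \cite[Section~3.3]{EG} gives $\int\#(Q\cap\Phi^{-1}(y))\,dy=\int_Q|\det\Phi'|<\infty$. Now cover $\mathbb R^m$ by countably many balls.
\end{proof}

We turn to the merit function for the inclusion $y\in f(x)+F(x)$. For $x\in\Omega$ and $s>0$ write $q:=f(x)-y$ and
\begin{equation}\label{eq:points}
u_s:=J_s(x-sq),\qquad r_s:=\frac{x-u_s}{s},\qquad v_s:=r_s-q,\qquad p_s:=(u_s,v_s).
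\end{equation}
Since $u_s+sv_s=x-sq$, we have $p_s\in\gph F$. Moreover, $r_s=0$ if and only if $y\in f(x)+F(x)$. We write $p_s(x)$, $r_s(x)$ when the argument matters.

\begin{definition}\label{def:gap}
The D-gap function of the inclusion $y\in f(x)+F(x)$, with parameter $t>0$, is $\theta=\theta_y:=\varphi_{2t}-\varphi_t$, where
\[
\varphi_s(x):=\max_{u\in X}\Big\{\langle f(x)-y,x-u\rangle-g(u)-\frac1{2s}\|x-u\|^2\Big\}.
\]
\end{definition}

Formulas of the following kind are standard for $F=N_C$; see \cite{FP,YTF}.

\begin{lemma}\label{le:gap}
The function $\theta$ is continuously differentiable, and at each $x\in\Omega$:
\begin{itemize}
\item[(i)] $\nabla\theta(x)=f'(x)^*(u_t-u_{2t})+(v_t-v_{2t})$;
\item[(ii)] $t\,r_t=(u_t-u_{2t})+2t(v_t-v_{2t})$;
\item[(iii)] $\frac t4\|r_t\|^2\le\theta(x)\le\frac t2\|r_t\|^2$;
\item[(iv)] $\|r_{2t}\|\le\|r_t\|$, and $\|r_t\|\le\|f(x)+v-y\|$ for every $v\in F(x)$.
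\end{itemize}
\end{lemma}
\begin{proof}
Completing the square shows that $\varphi_s(x)=\frac s2\|q\|^2-g_s(x-sq)$ and that the maximum is attained at $u_s$. As $\nabla g_s(x-sq)=v_s$, we get $\nabla\varphi_s(x)=f'(x)^*(x-u_s)-v_s$, which proves (i). Item (ii) follows from
\begin{equation}\label{eq:diff}
u_t-u_{2t}=t(2r_{2t}-r_t),\qquad v_t-v_{2t}=r_t-r_{2t}.
\end{equation}
Taking $u=u_t$ in the definition of $\varphi_{2t}$ gives the lower bound in (iii). For the upper bound use $g(u_t)-g(u_{2t})\le\langle v_t,u_t-u_{2t}\rangle$ and \eqref{eq:diff}:
\[
\theta(x)\le\langle r_t,u_t-u_{2t}\rangle-t\|r_{2t}\|^2+\tfrac t2\|r_t\|^2=\tfrac t2\|r_t\|^2-t\|r_t-r_{2t}\|^2 .
\]
Monotonicity and \eqref{eq:diff} yield $\langle r_t-r_{2t},r_{2t}\rangle\ge\|r_t-r_{2t}\|^2\ge0$, whence $\|r_{2t}\|\le\|r_t\|$. Finally, if $v\in F(x)$, then $x=J_t(x+tv)$, so $\|x-u_t\|\le t\|q+v\|$.
\end{proof}

\section{Strong regularity and the complexity of Newton's method}\label{sec:main}
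Our first main result is the following characterization.

\begin{theorem}\label{th:dual}
Let $\bar x$ solve \eqref{eq:ge}, let $f'(\bar x)$ be admissible, and fix $t>0$. The following are equivalent:
\begin{itemize}
\item[{\bf a)}] $f+F$ is strongly regular at $\bar x$ for $0$;
\item[{\bf b)}] $x\mapsto f(\bar x)+f'(\bar x)^*(x-\bar x)+F(x)$ is strongly regular at $\bar x$ for $0$;
\item[{\bf c)}] there is $c>0$ such that $\|\nabla\theta_y(x)\|^2\ge c\,\theta_y(x)$ for all $(x,y)$ near $(\bar x,0)$.
\end{itemize}
Moreover, {\bf a} holds with modulus $\lambda$ if and only if {\bf b} holds with modulus $\lambda$.
\end{theorem}

Next we describe the method. It generates pairs $(x_k,w_k)\in\gph F$, with residuals
\[
e_k:=f(x_k)+w_k,\qquad\eta_k:=\|e_k\|,
\]
and stops if $\eta_k=0$. Given a damping factor $\alpha_k\in(0,1]$, step $k$ solves approximately
\begin{equation}\label{eq:sub}
(1-\alpha_k)e_k\in f(x_k)+f'(x_k)(z-x_k)+F(z),
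\end{equation}
which is \eqref{eq:newton} when $\alpha_k=1$. It starts from $z_0:=x_k$ and computes, for $j=0,\dots,m_k$,
\begin{equation}\label{eq:inner}
\begin{aligned}
q_j&:=f(x_k)+f'(x_k)(z_j-x_k)-(1-\alpha_k)e_k,\\
a_j&:=J_{1/2}(z_j-q_j/2),\qquad b_j:=J_1(z_j-q_j),\\
z_{j+1}&:=z_j-\tfrac18\big[f'(x_k)^*(a_j-b_j)+z_j-2a_j+b_j\big].
\end{aligned}
\end{equation}
The next pair is
\begin{equation}\label{eq:outer}
x_{k+1}:=a_{m_k},\qquad w_{k+1}:=2(z_{m_k}-a_{m_k})-q_{m_k}.
\end{equation}
By Lemma~\ref{le:gap}(i), \eqref{eq:inner} is the gradient method with stepsize $1/8$ for the D-gap function of \eqref{eq:sub} with $t=1/2$. Each \emph{inner iteration} \eqref{eq:inner} costs two resolvents, one product with $f'(x_k)$ and one with $f'(x_k)^*$.

\begin{theorem}\label{th:newton}
Let $(x_0,w_0)\in\gph F$, $0<R\le\infty$ and $\Omega_0:=B(x_0,R)\cap\dom g\subseteq\Omega$. Let $\lambda,\rho>0$, put $\kappa:=1+2\lambda$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that:
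\begin{itemize}
\item[{\bf h1)}] $f+F$ is $\lambda$-injective on $W:=G((x_0,w_0),R)$;
\item[{\bf h2)}] for all $x,x'\in\Omega_0$, the operator $f'(x)$ is admissible, $\|f'(x)\|\le1$ and $\|f'(x)-f'(x')\|\le\omega(\|x-x'\|)$;
\item[{\bf h3)}] $8\lambda\,\omega(\rho)\le1$ and $\rho+2\kappa\eta_0\le R$.
\end{itemize}
Choose tolerances $\sigma_k\in(0,1/8]$ and set
\[
\alpha_k:=\min\Big\{1,\frac{\rho}{32\kappa\eta_k}\Big\},\qquad m_k:=\big\lceil128\kappa^2\ln(3/\sigma_k)\big\rceil .
\]
Then the method \eqref{eq:inner}--\eqref{eq:outer} is well defined, and $\{x_k\}$ converges to, or stops at, the only solution $\bar x$ of \eqref{eq:ge} with $(\bar x,-f(\bar x))\in W$. There hold
\begin{equation}\label{eq:decrease}
\|x_k-\bar x\|\le\lambda\eta_k,\qquad\eta_{k+1}\le(1-\alpha_k/2)\eta_k .
\end{equation}
At most $64\kappa\eta_0/\rho$ steps have $\alpha_k<1$, and the other steps satisfy
\begin{equation}\label{eq:fast}
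\eta_{k+1}\le\big[\sigma_k+2\lambda\,\omega(2\lambda\eta_k)\big]\eta_k .
\end{equation}
In particular, if $\sigma_k\equiv1/8$ and $0<\varepsilon<\eta_0$, the number of inner iterations needed to reach $\eta_k\le\varepsilon$ is
\begin{equation}\label{eq:cost}
O\Big(\kappa^2\big[1+\kappa\eta_0/\rho+\ln(\eta_0/\varepsilon)\big]\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{re:scale}
The bound $\|f'\|\le1$ is a normalization. If $\|f'\|\le L$, divide $f$ and $g$ by $L$. This replaces $\lambda$, $\omega$ and $\eta_0$ by $\lambda L$, $\omega/L$ and $\eta_0/L$. For $R=\infty$ the theorem is global. For finite $R$ it applies near strongly regular solutions; see Corollary~\ref{co:local}. The damping rule is of a kind known for equations; see \cite{PT}.
\end{remark}

\subsection{Preliminary results}\label{sec:linear}
Here we study the linear inclusion $y\in Ax+F(x)$. \emph{In this subsection $A\in\mathscr L(X)$ satisfies $\|A\|\le1$, $0<t\le1/2$, and $\theta$, $r_s$, $p_s$ refer to $f=A$.} We fix $\hat p=(\hat u,\hat v)\in\gph F$ and $\lambda>0$, and write
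\[
\eta:=\|T_A(\hat p)-y\|,\qquad\mu:=1+\lambda,\qquad\lambda_t:=\lambda+2t\mu\le1+2\lambda .
\]

The maps $p_s$, and hence $\nabla\theta$, are Lipschitz on $X$. Since $tr_t=x-J_t(x-tAx+ty)$, the residual $r_t$ is $(1+2/t)$-Lipschitz in $x$ and $1$-Lipschitz in $y$. From
\[
u_s-\hat u=x-\hat u-sr_s,\qquad v_s-\hat v=r_s-A(x-\hat u)-(T_A(\hat p)-y)
\]
and Lemma~\ref{le:gap}(iv) we obtain
\begin{equation}\label{eq:locate}
\|p_s(x)-\hat p\|\le\|x-\hat u\|+\eta+\|r_t(x)\|,\qquad s=t,\,2t .
\end{equation}
Lemma~\ref{le:gap}(i) says that $\nabla\theta=T_{A^*}(p_t)-T_{A^*}(p_{2t})$. Therefore, by Lemma~\ref{le:gap}(ii) and \eqref{eq:pair},
\begin{equation}\label{eq:pl}
t\|r_t(x)\|\le\lambda_t\|\nabla\theta(x)\|\qquad\text{if $A^*+F$ is $\lambda$-injective on }\{p_t(x),p_{2t}(x)\}.
\end{equation}
Our first lemma uses this inequality to retract a region onto the solution set.

\begin{lemma}\label{le:flow}
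Let $A^*+F$ be $\lambda$-injective on $G(\hat p,R)$, and define
\[
D(y,t):=\big\{x\in X:\ \|x-\hat u\|+\eta+3\mu\|r_t(x)\|<R\big\}.
\]
There is a continuous map $\pi:D(y,t)\to X$ such that, for all $x\in D(y,t)$,
\[
\|\pi(x)-x\|\le\lambda_t\|r_t(x)\|,\qquad\big(\pi(x),\,y-A\pi(x)\big)\in G(\hat p,R).
\]
In particular, $y\in A\pi(x)+F(\pi(x))$.
\end{lemma}
\begin{proof}
As $\nabla\theta$ is Lipschitz, the problem $\dot\xi=-\nabla\theta(\xi)$, $\xi(0)=x$, has a unique solution on $[0,\infty)$, and $\xi(\tau)$ depends continuously on $x$. Put $\psi:=(2\theta/t)^{1/2}$. By Lemma~\ref{le:gap}(iii), $\psi\le\|r_t\|\le\sqrt2\,\psi$.

Let $x\in D(y,t)$. If $r_t(x)=0$, then $x$ minimizes $\theta$ and $\xi$ is constant. Otherwise $\theta(\xi(\tau))>0$ for all $\tau$, because the zeros of $\theta$ are equilibria. Since $\theta$ decreases along $\xi$, we always have $\|r_t(\xi(\tau))\|\le\sqrt2\|r_t(x)\|$.

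Suppose $r_t(x)\ne0$, and consider an interval $[0,\tau_1]$ on which
\begin{equation}\label{eq:boot}
\|\xi(\tau)-x\|\le(\lambda_t+\tfrac12)\|r_t(x)\| .
\end{equation}
As $\lambda_t+\frac12+\sqrt2\le3\mu$, inequality \eqref{eq:locate} places $p_t(\xi)$ and $p_{2t}(\xi)$ in $G(\hat p,R)$. So \eqref{eq:pl} gives $\|\nabla\theta(\xi)\|\ge t\psi(\xi)/\lambda_t$, and
\[
\frac{d}{d\tau}\psi(\xi)=-\frac{\|\nabla\theta(\xi)\|^2}{t\,\psi(\xi)}\le-\frac{\|\dot\xi\|}{\lambda_t}\le-\frac{t}{\lambda_t^2}\,\psi(\xi).
\]
Consequently, for $0\le\tau\le\tau_1$,
\begin{equation}\label{eq:length}
\int_\tau^{\tau_1}\|\dot\xi\|\le\lambda_t\,\psi(\xi(\tau))\le\lambda_t\|r_t(x)\|\exp(-t\tau/\lambda_t^2).
\end{equation}
Thus equality is never reached in \eqref{eq:boot}, and by continuity \eqref{eq:boot} and \eqref{eq:length} hold for every $\tau_1$.

By \eqref{eq:length}, the limit $\pi(x):=\lim_{\tau\to\infty}\xi(\tau)$ exists, locally uniformly in $x\in D(y,t)$. Hence $\pi$ is continuous, $\|\pi(x)-x\|\le\lambda_t\|r_t(x)\|$ and $r_t(\pi(x))=0$. The last equality means that $p_t(\pi(x))=(\pi(x),y-A\pi(x))$, and this point lies in $G(\hat p,R)$ by \eqref{eq:locate}.
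\end{proof}

The second lemma limits the size of solution sets.

\begin{lemma}\label{le:count}
Let $A=A_0+K$, where $K$ has finite rank and $A_0$ is coercive or self-adjoint. Let $A^*+F$ be $\lambda$-injective on $W\subseteq\gph F$. Then the points $y$ for which $\{p\in W:T_A(p)=y\}$ is at most countable are dense in $X$.
\end{lemma}
\begin{proof}
There is $S\in\mathscr L(X)$ such that $A-S$ has finite rank and $S+F$ is $\lambda'$-injective on $W$ for some $\lambda'$. Indeed, if $A_0$ is coercive, take $S=A_0$ and use the monotonicity of $F$. If $A_0$ is self-adjoint, take $S=A^*$, so that $A-S=K-K^*$.

Let $E\ne\{0\}$ be a finite-dimensional subspace containing the range of $A-S$. Fix $y_0\in X$ and put $Z:=\{p\in W:T_A(p)\in y_0+E\}$. The map $T_S$ is one-to-one on $Z$. Since
\[
T_A(u,v)=T_S(u,v)+(A-S)u,
\]
it sends $Z$ into $y_0+E$, and $\Phi:=T_A\circ(T_S|_Z)^{-1}$ is Lipschitz with constant $1+\lambda'\|A-S\|$. As $\Phi$ maps a subset of $y_0+E$ into $y_0+E$, Lemma~\ref{le:area} shows that almost every $y\in y_0+E$ has at most countably many preimages under $T_A$ in $W$. Such points come arbitrarily close to $y_0$.
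\end{proof}

Combining the two lemmas gives the quantitative form of the duality theorem.

\begin{proposition}\label{pr:transp}
Let $A$ be admissible and $0<R\le\infty$. If one of the mappings $A+F$, $A^*+F$ is $\lambda$-injective on $G(\hat p,R)$, then the other is $\lambda$-injective on $G(\hat p,R/(35\mu))$.
\end{proposition}
\begin{proof}
By symmetry we may suppose that $A^*+F$ is $\lambda$-injective on $G(\hat p,R)$. It suffices to treat finite $R$. Put $R':=R/(35\mu)$, and assume first that $A$ has the form required in Lemma~\ref{le:count}.

Let $p=(u,v)$ and $p'=(u',v')$ belong to $G(\hat p,R')$. Set $y:=T_A(p')$ and $\delta:=\|T_A(p)-y\|$. Then $\eta<2R'$ and $\delta<4R'$. Suppose, for a contradiction, that $\|u-u'\|>\lambda\delta$.

We begin by producing a second solution for the right-hand side $y$. Choose $t$ so small that $\lambda_t\delta<\|u-u'\|$. By Lemma~\ref{le:gap}(iv), $\|r_t(u)\|\le\delta$, so
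\[
\|u-\hat u\|+\eta+3\mu\|r_t(u)\|<15\mu R'<R .
\]
Lemma~\ref{le:flow} provides $u''$ with $y\in Au''+F(u'')$ and
\[
\|u''-u\|\le\lambda_t\delta<\|u'-u\|<2R'.
\]
Hence $u''\ne u'$. The segment $\Sigma:=[u',u'']$ has length less than $4R'$ and lies in $B(\hat u,3R')$.

Now take $t=1/2$. The residual $r_{1/2}$ is $5$-Lipschitz and vanishes at both ends of $\Sigma$, so its norm on $\Sigma$ is less than $10R'$. Thus
\[
\|x-\hat u\|+\eta+3\mu\|r_{1/2}(x)\|<3R'+2R'+30\mu R'\le R,\qquad x\in\Sigma .
\]
Since $\Sigma$ is compact, $\Sigma\subseteq D(\tilde y,1/2)$ for all $\tilde y$ near $y$. Let $\tilde\pi$ be the map of Lemma~\ref{le:flow} for $\tilde y$. It moves $u'$ and $u''$ by at most $\lambda_{1/2}\|\tilde y-y\|$. So, for all $\tilde y$ sufficiently close to $y$, the set $\tilde\pi(\Sigma)$ is connected and has at least two points, and is therefore uncountable. Each of its points is the first component of some $\tilde p\in G(\hat p,R)$ with $T_A(\tilde p)=\tilde y$. This contradicts Lemma~\ref{le:count}.

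In general, $A=A_0+K$ with $K$ compact and $A_0$ monotone or self-adjoint. Choose finite-rank operators $K_j\to K$ in norm, and positive numbers $c_j\to1$ such that
\[
A_j:=c_j(A_0+I/j+K_j)
\]
has norm at most $1$. Each $A_j$, $j\ge1$, has the form just treated, and $A_j\to A$. By Lemma~\ref{le:pert}, for large $j$ the mapping $A_j^*+F$ is $\lambda^{(j)}$-injective on $G(\hat p,R)$, with $\lambda^{(j)}\to\lambda$. Any $p,p'\in G(\hat p,R')$ belong to $G(\hat p,R/(35(1+\lambda^{(j)})))$ for large $j$. Hence $\|u-u'\|\le\lambda^{(j)}\|T_{A_j}(p)-T_{A_j}(p')\|$, and we let $j\to\infty$.
\end{proof}

We can now solve the linear inclusion under a hypothesis on $A+F$ itself.

\begin{proposition}\label{pr:solver}
Let $A$ be admissible, let $A+F$ be $\lambda$-injective on $G(\hat p,R)$, and suppose that $32\mu\eta\le R$. With $t=1/2$, put $z_0:=\hat u$ and $z_{j+1}:=z_j-\frac18\nabla\theta(z_j)$. Then the points $p^j:=p_{1/2}(z_j)\in\gph F$ satisfy
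\[
\|p^j-\hat p\|\le7\mu\eta,\qquad\|T_A(p^j)-y\|\le3\eta\exp\Big(-\frac{j}{128\mu^2}\Big),\qquad j=0,1,\ldots.
\]
\end{proposition}
\begin{proof}
If $\eta=0$, then $z_j=\hat u$ and $p^j=\hat p$ for all $j$, so let $\eta>0$. Write $r:=r_{1/2}$ and $\beta_j:=\theta(z_j)^{1/2}$. By Lemma~\ref{le:gap}(iii), $2\beta_j\le\|r(z_j)\|\le2\sqrt2\beta_j$.

The map $x\mapsto u_s+sv_s=x-s(Ax-y)$ is $(1+s)$-Lipschitz. By \eqref{eq:mono} and the Cauchy--Schwarz inequality, $x\mapsto A^*u_s+v_s$ is then Lipschitz with constant $(1+s)(1+s^{-2})^{1/2}$. Adding the cases $s=1/2$ and $s=1$ shows that $\nabla\theta$ is $8$-Lipschitz. Hence
\begin{equation}\label{eq:descent}
\beta_{j+1}^2\le\beta_j^2-\tfrac1{16}\|\nabla\theta(z_j)\|^2 .
\end{equation}

We prove by induction that
\begin{equation}\label{eq:ind}
\|z_j-\hat u\|+8\mu\beta_j\le4\mu\eta .
\end{equation}
For $j=0$ this follows from $\|r(\hat u)\|\le\eta$. Assume \eqref{eq:ind} for some $j$. Then $\|r(z_j)\|\le\sqrt2\eta$, and \eqref{eq:locate} gives $\|p^j-\hat p\|\le7\mu\eta$. So $G(p^j,25\mu\eta)\subseteq G(\hat p,R)$. By Proposition~\ref{pr:transp}, applied with center $p^j$, the mapping $A^*+F$ is $\lambda$-injective on $G(p^j,5\eta/7)$. This set contains $p_1(z_j)$, because Lemma~\ref{le:gap}(ii) and \eqref{eq:mono} give
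\[
\|p_1(z_j)-p^j\|\le\|r(z_j)\|/2\le\eta/\sqrt2<5\eta/7 .
\]
Thus \eqref{eq:pl} applies, and yields $\beta_j\le2\mu\|\nabla\theta(z_j)\|$. If $\beta_j=0$, then $z_{j+1}=z_j$. Otherwise \eqref{eq:descent} implies
\[
\beta_j-\beta_{j+1}\ge\frac{\|\nabla\theta(z_j)\|^2}{32\beta_j}\ge\frac{\|\nabla\theta(z_j)\|}{64\mu}=\frac{\|z_{j+1}-z_j\|}{8\mu}.
\]
In both cases \eqref{eq:ind} holds for $j+1$.

The same inequalities give $\beta_{j+1}^2\le(1-1/(64\mu^2))\beta_j^2$, and $\beta_0\le\eta/2$. Finally, $T_A(p^j)-y=r(z_j)-\frac12Ar(z_j)$ has norm at most $3\sqrt2\beta_j$, which proves the second estimate.
\end{proof}

\subsection{Proof of Theorem \ref{th:dual}}\label{sec:proof1}
\begin{proof}
Let $A:=f'(\bar x)$ and $\bar p:=(\bar x,-f(\bar x))$. For $S\in\{A,A^*\}$, say that $S$ has property $(\mathrm I_\lambda)$ if $S+F$ is $\lambda$-injective on $G(\bar p,R)$ for some $R>0$. The inclusion
\begin{equation}\label{eq:linS}
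y\in f(\bar x)+S(x-\bar x)+F(x)
\end{equation}
means that $x$ is the first component of a point $p\in\gph F$ with $T_S(p)=T_S(\bar p)+y$. This point is near $\bar p$ exactly when $(x,y)$ is near $(\bar x,0)$. Hence {\bf a} with modulus $\lambda$ implies $(\mathrm I_\lambda)$ for $A$, and {\bf b} with modulus $\lambda$ implies $(\mathrm I_\lambda)$ for $A^*$.

Apply the results of Section~\ref{sec:linear} after dividing $A$ and $g$ by $1+\|A\|$. By Proposition~\ref{pr:transp}, if one of $A$, $A^*$ has property $(\mathrm I_\lambda)$, then both have it. In that case Lemma~\ref{le:flow}, with $\hat p=\bar p$ and $x=\bar x$, shows that for small $y$ the inclusion \eqref{eq:linS} has a solution whose distance from $\bar x$ is at most a constant times $\|y\|$. Property $(\mathrm I_\lambda)$ makes this solution unique in a fixed neighborhood of $\bar x$, and $\lambda$-Lipschitz in $y$. So {\bf a} with modulus $\lambda$, {\bf b} with modulus $\lambda$, and $(\mathrm I_\lambda)$ for $A^*$ are all equivalent.

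It remains to show that {\bf c} holds if and only if $A^*$ has property $(\mathrm I_\lambda)$ for some $\lambda$. Assume the latter. The points $p_t$, $p_{2t}$ of \eqref{eq:points} tend to $\bar p$ as $(x,y)\to(\bar x,0)$. By Lemma~\ref{le:pert}, $f'(x)^*+F$ is $2\lambda$-injective on $\{p_t,p_{2t}\}$ for $(x,y)$ near $(\bar x,0)$. Then Lemma~\ref{le:gap}(i),(ii) give
\[
t\|r_t\|\le\big[2\lambda+2t(1+2\lambda\|f'(x)\|)\big]\,\|\nabla\theta_y(x)\|,
\]
and {\bf c} follows from Lemma~\ref{le:gap}(iii).

Conversely, assume {\bf c}. Given $p=(u,v)$ and $p'=(u',v')$ in $\gph F$ near $\bar p$, define
\[
x:=2u-u'+2t(v-v'),\qquad q:=(x-u)/t-v,\qquad y:=f(x)-q .
\]
Then $x-tq=u+tv$ and $x-2tq=u'+2tv'$, so $p_t=p$ and $p_{2t}=p'$. Also $(x,y)\to(\bar x,0)$ as $p,p'\to\bar p$. By {\bf c}, Lemma~\ref{le:gap} and \eqref{eq:mono},
\[
\|f'(x)^*(u-u')+v-v'\|^2\ge\frac{c}{4t}\|(u-u')+2t(v-v')\|^2\ge\frac c{4t}\|u-u'\|^2 .
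\]
For $p,p'$ close enough to $\bar p$ we have $\|f'(x)-A\|\le\frac14(c/t)^{1/2}$. Therefore $A^*$ has property $(\mathrm I_\lambda)$ with $\lambda=4(t/c)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:newton}}\label{sec:proof2}
\begin{proof}
Write $P_k:=(x_k,w_k)$. The first components of the points of $W$ lie in the convex set $\Omega_0$, on which $f$ is $1$-Lipschitz.

Assume inductively that $P_k\in W$ and $0<\eta_k\le\eta_0$. By \eqref{eq:pair}, $\|P_k-P_0\|\le2\kappa\eta_0$, so $G(P_k,\rho)\subseteq W$ by {\bf h3}. Let $A:=f'(x_k)$. By {\bf h2}, the function $f-A$ is $\omega(\rho)$-Lipschitz on $\Omega_0\cap B(x_k,\rho)$. Lemma~\ref{le:pert} then shows that $A+F$ is $(8\lambda/7)$-injective on $G(P_k,\rho)$.

Inclusion \eqref{eq:sub} reads $y\in Az+F(z)$ with $y:=T_A(P_k)-\alpha_ke_k$. Apply Proposition~\ref{pr:solver} with $P_k$, $\rho$ and $2\lambda$ in place of $\hat p$, $R$ and $\lambda$. Here $\mu=\kappa$ and $\eta=\alpha_k\eta_k\le\rho/(32\kappa)$, and \eqref{eq:outer} says that $P_{k+1}=p^{m_k}$. We obtain $P_{k+1}\in G(P_k,\rho)\subseteq W$ and
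\[
\|d_k\|\le\sigma_k\alpha_k\eta_k,\qquad\text{where } d_k:=T_A(P_{k+1})-y .
\]
Since $T_A(P_{k+1})-T_A(P_k)=d_k-\alpha_ke_k$, it follows that
\[
\|x_{k+1}-x_k\|\le\tfrac87\lambda\cdot\tfrac98\alpha_k\eta_k\le2\lambda\alpha_k\eta_k\le\rho .
\]
On the other hand,
\[
e_{k+1}=(1-\alpha_k)e_k+d_k+\big[f(x_{k+1})-f(x_k)-A(x_{k+1}-x_k)\big],
\]
and {\bf h2} gives
\[
\eta_{k+1}\le(1-\alpha_k)\eta_k+\big[\sigma_k+2\lambda\,\omega(2\lambda\alpha_k\eta_k)\big]\alpha_k\eta_k .
\]
The last bracket is at most $1/8+1/4$. This proves \eqref{eq:fast} and the second inequality in \eqref{eq:decrease}, and completes the induction.

A step with $\alpha_k<1$ lowers $\eta_k$ by at least $\rho/(64\kappa)$, and a step with $\alpha_k=1$ at least halves it. This gives the bound on the number of damped steps, the estimate \eqref{eq:cost}, and $\eta_k\to0$. By \eqref{eq:pair}, $\{P_k\}$ is a Cauchy sequence. Its limit $(\bar x,\bar w)$, or its last term if the method stops, belongs to $\gph F$ and is within $2\kappa\eta_0<R$ of $P_0$. Hence it lies in $W$, and $f(\bar x)+\bar w=0$. Uniqueness and the first inequality in \eqref{eq:decrease} follow from {\bf h1}.
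\end{proof}

\section{Particular cases}\label{sec:cases}
We now specialize the results to affine problems and to H\"older continuous derivatives, and carry the duality over to a class of nonconvex functions. We end with examples concerning the hypotheses.

\subsection{Affine variational inequalities}
The next result covers linear complementarity problems over any closed convex cone in $\mathbb R^n$, such as the semidefinite cone.

\begin{corollary}\label{co:affine}
Let $A$ be admissible, $L>0$ and $\|A\|\le L$. Suppose that $A+F$ is $\lambda$-injective on $\gph F$. Then $(A+F)^{-1}$ and $(A^*+F)^{-1}$ are both $\lambda$-Lipschitz functions defined on all of $X$. For any $y\in X$, any initial point $p\in\gph F$ and $0<\varepsilon<1$, the residual $\|T_A(p)-y\|$ is reduced by the factor $\varepsilon$ after
\[
\big\lceil128(1+\lambda L)^2\ln(3/\varepsilon)\big\rceil
\]
gradient steps as in Proposition~\ref{pr:solver}, applied to $A/L$, $g/L$ and $y/L$.
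\end{corollary}
\begin{proof}
After this scaling, apply Proposition~\ref{pr:transp}, then Lemma~\ref{le:flow} to both $A$ and $A^*$, and then Proposition~\ref{pr:solver}, all with $R=\infty$.
\end{proof}

\subsection{Under a H\"older-type condition}
Superlinear convergence can be had within the same bound on the total cost.

\begin{corollary}\label{co:holder}
In Theorem~\ref{th:newton} let $\omega(s)=Ms^\nu$, with $M>0$ and $0<\nu\le1$, and let $0<\varepsilon<\eta_0$. Put
\[
\eta_*:=\min\{\eta_0,\rho/(32\kappa)\},\qquad\sigma_k:=\tfrac18\min\{1,(\eta_k/\eta_*)^\nu\}.
\]
Then every undamped step satisfies $\eta_{k+1}\le\frac12\eta_*^{-\nu}\eta_k^{1+\nu}$. The method reaches $\eta_k\le\varepsilon$ in at most
\[
64\kappa\eta_0/\rho+2+\log_{1+\nu}\log_2(2\eta_0/\varepsilon)
\]
Newton steps, and the number of inner iterations is bounded by \eqref{eq:cost}.
\end{corollary}
\begin{proof}
A step is undamped exactly when $\eta_k\le\eta_*$. Damped steps have $\sigma_k=1/8$ and cost $O(\kappa^2)$ each. For an undamped step, $2\lambda\eta_*\le\rho$ and {\bf h3} give
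\[
2\lambda\,\omega(2\lambda\eta_k)\le2\lambda\,\omega(\rho)(\eta_k/\eta_*)^\nu\le\tfrac14(\eta_k/\eta_*)^\nu .
\]
So the first assertion follows from \eqref{eq:fast}. In terms of $\ell_k:=\log_2(\eta_*/\eta_k)\ge0$ it reads $\ell_{k+1}\ge(1+\nu)\ell_k+1$. After $j\ge1$ undamped steps we thus have $\ell_k\ge(1+\nu)^{j-1}$, which bounds the number of steps.

An undamped step costs $O(\kappa^2(1+\nu\ell_k))$, and $1+\nu\ell_k\le\ell_{k+1}-\ell_k$. Let $N$ be the last index with $\eta_N>\varepsilon$, and suppose step $N$ is undamped. By telescoping, the undamped steps up to and including step $N$ cost $O(\kappa^2(1+\ell_N))$ in total, and $\ell_N<\log_2(\eta_0/\varepsilon)$.
\end{proof}

Taking $\nu=1$, $R=\infty$ and $\rho=1/(8\lambda M)$, and using Remark~\ref{re:scale}, we obtain \eqref{eq:headline}. The corresponding local statement is as follows.

\begin{corollary}\label{co:local}
Let $f+F$ be strongly regular at $\bar x$ for $0$ with modulus $\lambda$. Suppose that, near $\bar x$, the derivative $f'$ is H\"older continuous with exponent $\nu\in(0,1]$ and has admissible values of norm at most $L>0$. Divide $f$ and $g$ by $L$, and for $x$ sufficiently close to $\bar x$ put
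\[
x_0:=J_1(x-f(x)),\qquad w_0:=x-f(x)-x_0 .
\]
Then the method of Corollary~\ref{co:holder}, with $\kappa=1+4\lambda L$ and a suitable $\rho$ independent of $x$, takes no damped step and converges to $\bar x$. The residuals converge with order $1+\nu$. For $0<\varepsilon<1$, they are reduced by the factor $\varepsilon$ after $O((1+\lambda L)^2\ln(2/\varepsilon))$ inner iterations.
\end{corollary}
\begin{proof}
After scaling, the modulus is $\lambda L$. Let $\bar p:=(\bar x,-f(\bar x))$. As in Section~\ref{sec:proof1}, $f'(\bar x)+F$ is $\lambda L$-injective near $\bar p$. By Lemma~\ref{le:pert}, there is $R>0$ such that $f+F$ is $2\lambda L$-injective on $G(\bar p,2R)$ and the assumptions on $f'$ hold on $B(\bar x,2R)\subseteq\Omega$. Fix $\rho\le R/2$ with $16\lambda L\,\omega(\rho)\le1$. As $x\to\bar x$, we have $(x_0,w_0)\to\bar p$ and $\eta_0\to0$. So, for $x$ near $\bar x$, conditions {\bf h1}--{\bf h3} hold with $2\lambda L$ in place of $\lambda$, the set $W$ contains $\bar p$, and $32\kappa\eta_0\le\rho$. Apply Corollary~\ref{co:holder}.
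\end{proof}

\begin{remark}\label{re:aubin}
Let $X=\mathbb R^n$ and $F=N_C$. The Aubin property of $(f+N_C)^{-1}$, that is, metric regularity of $f+N_C$, is equivalent to strong regularity if $C$ is polyhedral \cite{DR96} or, more generally, $C^2$-cone reducible \cite{MS}. For such sets Corollary~\ref{co:local} therefore applies at every metrically regular solution. Ma and Sun \cite{MS} also give a convex set in $\mathbb R^3$ and a problem which is metrically regular but not strongly regular. By Theorem~\ref{th:dual}, condition {\bf c} fails in that example.
\end{remark}

\subsection{Under prox-regularity}
Let $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with limiting subdifferential $\partial\phi$, and let $\bar v:=-f(\bar x)\in\partial\phi(\bar x)$. If $\phi$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$ \cite[Section~13.F]{RW}, there are $c,\delta>0$ with
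\begin{equation}\label{eq:prox}
\phi(x')\ge\phi(x)+\langle v,x'-x\rangle-\tfrac c2\|x'-x\|^2,\qquad x,x'\in B[\bar x,\delta],\ \ v\in\partial\phi(x)\cap B[\bar v,\delta].
\end{equation}

\begin{corollary}\label{co:prox}
Under \eqref{eq:prox}, statements {\bf a} and {\bf b} of Theorem~\ref{th:dual} are equivalent for $F=\partial\phi$, with the same modulus.
\end{corollary}
\begin{proof}
We use a familiar reduction to the convex case. Let $\tilde\phi:=\phi+\frac c2\|\cdot\|^2$, let $\bar w:=\bar v+c\bar x$, and let $Z$ be the set of pairs $(x,v+cx)$ with $x,v$ as in \eqref{eq:prox}. Then
\begin{equation}\label{eq:supp}
\tilde\phi(x')\ge\tilde\phi(x)+\langle w,x'-x\rangle,\qquad(x,w)\in Z,\ \ x'\in B[\bar x,\delta].
\end{equation}
So $Z$ is cyclically monotone. By Rockafellar's theorem \cite[Theorem~12.25]{RW}, $Z\subseteq\gph\partial g$ for some proper lower semicontinuous convex $g$.

Conversely, let $(u,w)\in\gph\partial g$ be near $(\bar x,\bar w)$, put $z:=u+w$, and let $x$ minimize $\tilde\phi+\frac12\|\cdot-z\|^2$ on $B[\bar x,\delta]$. Comparing with $\bar x$ and using \eqref{eq:supp} at $(\bar x,\bar w)$, we find $\|x-\bar x\|\le2\|z-\bar x-\bar w\|$. Hence $x$ is an interior minimizer, and Fermat's rule gives $(x,z-x)\in Z$. Thus $x=(I+\partial g)^{-1}(z)=u$, and $(u,w)\in Z$.

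The graphs of $\partial\phi$ and $\partial g-cI$ therefore coincide near $(\bar x,\bar v)$. Strong regularity depends only on this part of the graph, so we may apply Theorem~\ref{th:dual} to $f-cI$ and $g$.
\end{proof}

\subsection{On the hypotheses}
The first example shows that Lipschitz dependence in Theorem~\ref{th:dual} cannot be replaced by H\"older dependence.

\begin{example}
On $\mathbb R^2$ let $g(x):=x_1x_2^3+5\|x\|^2$ for $\|x\|\le1$, and $g:=+\infty$ elsewhere. This function is convex, since the Hessian of $x_1x_2^3$ has norm at most $6$ on the disk. Let $Ax:=(0,x_1)-10x$. Near the origin,
\[
(A+F)(x)=\big(x_2^3,\ x_1(1+3x_2^2)\big),\qquad(A^*+F)(x)=\big(x_2+x_2^3,\ 3x_1x_2^2\big).
\]
The first map is a local homeomorphism whose inverse is H\"older continuous with exponent $1/3$. The second vanishes wherever $x_2=0$.
\end{example}

Neither theorem extends to arbitrary maximal monotone $F$. For Theorem~\ref{th:dual}, let both $A$ and $F$ be the rotation of the plane by $\pi/2$. Then $A+F=2A$ is invertible, while $A^*+F=0$. For Theorem~\ref{th:newton}, a resisting oracle argument rules out every deterministic method that accesses $F$ through its values and resolvents.

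\begin{example}
Let $X=\ell^2$, let $b$ be the first unit vector, and put $f(x):=-x-b$. For a linear isometry $U$, the operator $F:=I+U$ is maximal monotone and $(f+F)(x)=Ux-b$. If $U$ is onto, the solution $\bar x=U^{-1}b$ has norm $1$, and {\bf h1}--{\bf h3} hold on the whole space with $\lambda=1$, $\omega=0$ and $x_0=w_0=0$.

Consider a deterministic method that makes at most $m$ evaluations of $F$ or of its resolvents and then returns a point $x$. Answer its queries using the right shift $V$ in place of $U$. Let $E$ be the span of $x$, the points at which $F$ was evaluated, and the resolvent values returned. As $E$ is finite-dimensional, $V|_E$ extends to a surjective isometry $U$. This $U$ produces the same answers, hence the same output, and
\[
\|x-\bar x\|=\|Vx-b\|\ge1=\|x_0-\bar x\|,
\]
because $b$ is orthogonal to the range of $V$. Thus no value of $m$ guarantees any progress.
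\end{example}

\section{Final remarks}\label{sec:final}
For variational inequalities in $\mathbb R^n$, and in Hilbert space with admissible derivatives, strong regularity is invariant under passing to the adjoint, and its modulus bounds the cost of carrying out Newton's method. Three questions are not settled here.

First, we do not know whether Theorem~\ref{th:dual} holds for every bounded operator on a Hilbert space. Admissibility is used only to reduce Proposition~\ref{pr:transp} to the situation of Lemma~\ref{le:count}.

Second, we do not know whether the exponent $2$ of $\lambda L$ is optimal. Among dimension-free bounds for methods based on matrix-vector products it cannot be smaller than $1$, even for linear equations \cite{Nem}. Our bounds are polynomial in $\lambda L$ and not in its logarithm, so they give no polynomial-time algorithm for $P$-matrix complementarity problems.

Third, Ferreira and Silva \cite{FS} suggest replacing strong regularity by metric regularity. By Remark~\ref{re:aubin}, our local bound permits this for $C^2$-cone reducible sets. For arbitrary convex sets it would require an argument that does not rely on the uniform gradient inequality.

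\end{document}
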